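# PROXIMAL POINT METHODS IN $L^p$ NEED NOT HAVE A CONTINUOUS-TIME LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $1<p<\infty$, $p\ne2$. We construct a coercive $C^1$ convex function on $L^p(0,1)$ whose mirror flow, for the regularization $\|\cdot\|_p^p/p$, has no solution from a given point on any time interval. We construct another such function which has no gradient flow from a given point. For $p>2$ both have gradients that are Lipschitz on bounded sets. Consequently, the generalized proximal point method and the minimizing movement scheme may have no subsequence of trajectories converging in norm as the step tends to zero. Nonexistence also occurs for both doubly nonlinear equations $b(u)'+\nabla\varphi(u)=0$ and $b(u')+\nabla\varphi(u)=0$, with a suitable convex $\varphi$, for every nonlinear, strictly increasing $C^1$ function $b$ with $b(0)=0$ and growth of order $p-1$. This includes the case of $L^2(0,1)$ with $b$ arbitrarily close to the identity.

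**Key words.** Proximal point method, Banach spaces, Bregman distance, mirror flow, gradient flow, doubly nonlinear equations.

**AMS subject classifications.** 47H05, 47J35, 34G20, 90C25.

## 1 Introduction

Let $B$ be a reflexive Banach space and let $T:B\rightrightarrows B^*$ be maximal monotone. The generalized proximal point method (GPPM) looks for a zero of $T$ by solving
$$0\in cT(u^{k+1})+\nabla f(u^{k+1})-\nabla f(u^k), \tag{1.1}$$
where $f$ is a convex regularizing function and $c>0$. It was analyzed by Burachik and Scheimberg [6]. Da Silva and Svaiter [12] gave an inexact version, with relative errors and an enlargement of $T$. Their motivation was mesh independence: a finely discretized method should behave like an infinite-dimensional one.

The step $c$ is itself a mesh size. Indeed, (1.1) is the implicit Euler scheme for the *mirror flow*
$$\frac{d}{dt}\nabla f(u)+T(u)\ni0,\qquad u(0)=u_0. \tag{1.2}$$
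When $T=\nabla\varphi$ with $\varphi$ convex, there is a second natural proximal method, which minimizes $\varphi+\|\cdot-u^k\|^2/(2c)$ at each step. It is the implicit Euler scheme for the *gradient flow*
$$J(u')+\nabla\varphi(u)=0,\qquad u(0)=u_0, \tag{1.3}$$
where $J$ is the duality mapping. In a Hilbert space, with $f=\|\cdot\|^2/2$, the two flows coincide. By the theory of Kōmura and Brezis [18, 4], the flow exists for every maximal monotone operator and every initial point in its domain, and the proximal trajectories converge to it in norm. No compactness is needed. We ask whether this remains true in the model spaces of the Banach theory, $L^p$ with $1<p<\infty$.

Equations (1.2) and (1.3) belong to the two classical families of doubly nonlinear equations. Existence for the first was studied in [15, 13, 1], and for the second in [10, 9, 2]. These results rely on compactness. The results we know of that avoid it use some other structure, such as accretivity [11], a convexity property of the squared distance [2, Chapter 4], or strong convexity together with higher smoothness [19]. Ohta and Sturm [21] showed that gradient flows of convex functions need not be contractive in non-Euclidean norms. Godunov [14] showed that Peano's theorem fails in every infinite-dimensional Banach space, but for general continuous vector fields. Counterexamples and convergence results for the long-time behavior of Bregman methods in finite dimensions are given in [3, 8], and integral regularizations in function spaces are analyzed in [17]. To our knowledge, it was not known whether convexity alone gives existence in $L^p$.

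We show that it does not. Let $b:\mathbb R\to\mathbb R$ be continuous and strictly increasing, with $b(0)=0$ and growth of order $p-1$. Suppose that $b$ is $C^1$ near two points at which its derivatives are positive and different. Our main result, Theorem 4.3, states that each of the problems
$$\frac{d}{dt}b(u)+\nabla\varphi(u)=0,\qquad u(0)=u_0, \tag{M}$$
$$b(u')+\nabla\varphi(u)=0,\qquad u(0)=u_0, \tag{G}$$
has **no local solution** in $L^p(0,1)$, for a suitable constant $u_0$ and a suitable coercive $C^1$ convex function $\varphi$. On bounded sets, $\nabla\varphi$ is Hölder continuous of every order $\nu\le1$ with $\nu<p-1$. There are three consequences.

- For $p\neq2$, neither (1.2) with $f=\|\cdot\|_p^p/p$ nor (1.3) need be solvable in $L^p(0,1)$. The corresponding proximal trajectories then have no limit in norm, even along subsequences (Theorems 5.1 and 5.2).
- Among $C^1$ functions $b$ with the above monotonicity and growth, existence for all $C^1$ convex $\varphi$ holds only for linear $b$ (Corollary 4.4).
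- In $L^2(0,1)$, existence fails for $b(r)=r+\varepsilon\arctan r$ and any $\varepsilon>0$, with $\nabla\varphi$ Hölder of every order less than one. This is sharp, since Picard's theorem applies when $\nabla\varphi$ is Lipschitz.

The weak-to-weak continuity of $\nabla f$, which is used in [12] to obtain weak convergence, restores existence for (1.2) when $T$ is continuous, bounded on bounded sets and has a zero (Proposition 5.3). So $\ell_p$ and $L^p(0,1)$ behave differently.

The proof uses the two slopes of $b$ to build a three-dimensional convex system which amplifies a signal and makes two copies of it, with opposite signs. One convex function on $L^p$ runs infinitely many such systems in time slots accumulating at $t=0$. A solution would have to produce a measurable $\pm1$-valued function with mean zero on every dyadic subinterval of its domain, which is impossible. This last obstruction is the one in Tsirelson's stochastic equation [22, 23]; see also [20]. The slowly turning projections in Lemma 3.1 are a classical device, used for instance in [16]. The functions $\varphi$ we construct are nonlocal.

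## 2 Theoretical preliminaries

Let $f:B\to\mathbb R$ be convex and Gateaux differentiable, with Bregman distance
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle=f(x)+f^*(\nabla f(y))-\langle\nabla f(y),x\rangle .$$
The assumptions of [12] on $f$ are the following.

**A1** The sublevel sets of $D_f(x,\cdot)$ are bounded, for every $x$.

**A2** $\nabla f$ is onto.

**A3** $\nabla f$ is uniformly continuous on bounded sets.

**A4** If $\{y^k\}$ is bounded and $D_f(x^k,y^k)\to0$, then $\|x^k-y^k\|\to0$.

Condition **A4** is the sequential form of uniform total convexity [7]. All four hold for $f=\|\cdot\|_p^p/p$ on $L^p$ and on $\ell_p$.

The enlargement $T^\varepsilon(x)$ of [5] consists of those $v$ for which $\langle v-w,x-y\rangle\ge-\varepsilon$ whenever $w\in T(y)$. With a constant step $c$, the inexact GPPM of [12] generates sequences satisfying
$$\begin{gathered}v^k\in T^{\varepsilon_k}(x^k),\qquad \nabla f(u^{k+1})=\nabla f(u^k)-cv^k,\\ D_f(x^k,u^{k+1})+c\varepsilon_k\le\sigma D_f(x^k,u^k)+\alpha_k,\end{gathered} \tag{2.1}$$
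where $0\le\sigma<1$, $\varepsilon_k\ge 0$ and $\alpha_k\ge0$. The exact method (1.1) is the case $x^k=u^{k+1}$, $\varepsilon_k=\alpha_k=0$. If $0\in T(u^*)$, then by [12, Proposition 4.1]
$$D_f(u^*,u^{k+1})+(1-\sigma)D_f(x^k,u^k)\le D_f(u^*,u^k)+\alpha_k. \tag{2.2}$$

Fix $1<p<\infty$, let $p'=p/(p-1)$, and write $L^p=L^p(0,1)$. We use two assumptions on $b:\mathbb R\to\mathbb R$.

**B1** The function $b$ is continuous and strictly increasing, $b(0)=0$, and for some $C>0$,
$$C^{-1}|r|^{p-1}-C\le|b(r)|\le C(1+|r|^{p-1}).$$

**B2** There are points $r_1,r_2$ near which $b$ is $C^1$, such that $b'(r_1)$ and $b'(r_2)$ are positive and different.

Under **B1**, the map $u\mapsto b(u)$ is a homeomorphism of $L^p$ onto $L^{p'}$. It is the gradient of $f(u)=\int_0^1\int_0^{u(x)}b(r)\,dr\,dx$. For $p\ne2$, the function $b(r)=|r|^{p-2}r$ satisfies both assumptions, with $r_1=1$, $r_2=2$.

Let $\varphi:L^p\to\mathbb R$ be $C^1$. A *local solution* of (M) or (G) is a function $u:[0,t_*]\to L^p$, with $t_*>0$ and $u(0)=u_0$, which satisfies the equation almost everywhere and whose *state*
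$$\zeta=b(u)\ \text{ in case (M)},\qquad \zeta=u\ \text{ in case (G)}$$
is absolutely continuous, with values in $L^{p'}$ or $L^p$ respectively. Such a $u$ is continuous. Local solutions of (1.3) are defined as for (G).

In Sections 3 and 4 we assume **B1** and **B2** and treat the two cases together. In case (M), we replace $u$ by $u-r_1$ and $b$ by $b(r_1+\cdot)-b(r_1)$. This preserves the assumptions and allows us to suppose that $r_1=0$. In both cases we then take $u_0=0$.

## 3 A three-dimensional amplifier

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. Fix $d_1>d_2>0$, and let $\mathcal D$ be the set of diagonal $3\times3$ matrices with diagonal entries in $\{d_1,d_2\}$. Let $\mathcal E$ consist of the matrices $e^{-A}$, where $A$ is self-adjoint and positive semidefinite for the inner product $\langle Dx,y\rangle$, for some $D\in\mathcal D$. Each element of $\mathcal E$ is a contraction in some Euclidean norm. Their products, however, can expand without bound.

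**Lemma 3.1** *The vectors $E_m\cdots E_1e_1$, with $m\ge0$ and $E_i\in\mathcal E$, are dense in $\mathbb R^3$.*

**Proof.** Let $Z$ be the closure of this set. It is invariant under $\mathcal E$, and hence under multiplication by numbers in $[0,1]$. It is also invariant under every $D$-orthogonal projection $P$, with $D\in\mathcal D$, because $e^{-t(I-P)}\to P$ as $t\to\infty$.

Let $0\ne x\in Z$, and let $y$ have the same $D$-norm as $x$. Divide the $D$-angle $\beta$ between $x$ and $y$ into $m$ equal parts. Successive projections onto the corresponding lines send $x$ to $\cos^m(\beta/m)\,y$. Letting $m\to\infty$ gives $y\in Z$. Thus $Z$ contains the centered $D$-ball through $x$.

Suppose that $re_1\in Z$. Using $D=\operatorname{diag}(d_1,d_2,d_2)$ we get $r\sqrt{d_1/d_2}\,e_2\in Z$. Using $D=d_1I$ we then get $r\sqrt{d_1/d_2}\,e_1\in Z$. So $Z$ contains arbitrarily large balls centered at $0$. ■

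A *control* of length $S$ is a function $h:\mathbb R\times\mathbb R^3\to\mathbb R$ with the following properties, where $\nabla$ acts on the second variable:

- $h(\theta,\cdot)$ is convex and $C^2$, and vanishes for $\theta\notin[0,S)$;
- $h(\theta,0)$, $\nabla h$ and $\nabla^2h$ are bounded;
- $h$, $\nabla h$ and $\nabla^2h$ are jointly continuous away from finitely many values of $\theta$, called *switching times*.

Letting $b$ act coordinatewise, we associate with $h$ the bounded vector field
$$F_h(\theta,z)=\begin{cases}-\nabla h(\theta,b^{-1}(z))&\text{in case (M)},\\ b^{-1}(-\nabla h(\theta,z))&\text{in case (G)}.\end{cases} \tag{3.1}$$
A *trajectory* is an absolutely continuous solution of $\dot z=F_h(\theta,z)$. We do not assume that trajectories are unique. Controls can be concatenated.

For $g\in\mathbb R^3$, the *translation* $z\mapsto z+g$ is realized in unit time by a linear control. We take $h=-\langle g,\cdot\rangle$ in case (M), and $h=-\langle b(g),\cdot\rangle$ in case (G).

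From now on, $\{d_1,d_2\}$ is $\{1/b'(r_1),1/b'(r_2)\}$ in case (M), and $\{b'(r_1),b'(r_2)\}$ in case (G).

**Lemma 3.2** *For every $E\in\mathcal E$ there is a control whose trajectories starting near $0$ are unique, and whose endpoint map fixes $0$ and is $C^1$ near $0$, with derivative $E$ at $0$.*

**Proof.** Write $E=e^{-A}$, with $D\in\mathcal D$ and $DA$ symmetric and positive semidefinite. For a symmetric positive semidefinite matrix $H$, put $k_H(x)=\sqrt{1+\langle Hx,x\rangle}$. This function is convex and has bounded gradient and Hessian. Moreover, $\nabla k_H(0)=0$ and $\nabla^2k_H(0)=H$.

In case (M), choose $w\in\{r_1,r_2\}^3$ with $D=\operatorname{diag}(1/b'(w_i))$, and let $H=AD^{-1}=D^{-1}(DA)D^{-1}$. Translate by $b(w)$, apply $h=k_H(\cdot-w)$ for unit time, and translate by $-b(w)$. The middle vector field is $C^1$ near its equilibrium $b(w)$, and its derivative there is $-HD=-A$.

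In case (G), choose $w\in\{r_1,r_2\}^3$ with $D=\operatorname{diag}(b'(w_i))$, and let $H=DA$. Apply
$$h(\theta,z)=-\langle b(w),z\rangle+k_H(z-\theta w),\qquad0\le\theta<1,$$
and then translate by $-w$. In the first stage, $x=z-\theta w$ satisfies
$$\dot x=b^{-1}\big(b(w)-\nabla k_H(x)\big)-w .$$
This field is $C^1$ near its equilibrium $0$, and its derivative there is $-D^{-1}H=-A$.

In both cases the conclusion follows from local uniqueness and differentiable dependence on the initial point. ■

**Proposition 3.3** *There are a control $h$ and a number $\eta>0$ with the following property. For every $y\in\mathbb R$ and every trajectory starting at $(y,0,0)$, the final values $y'$, $y''$ of the second and third coordinates satisfy:*

(i) *$|y'|<3\eta$ and $|y''|<3\eta$;*

(ii) *if $|y|\le3\eta$, then $\max\{y',y''\}>\eta$;*

(iii) *if $\eta\le|y|\le3\eta$, then $y'\operatorname{sgn}y>\eta$ and $y''\operatorname{sgn}y<-\eta$.*

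**Proof.** By Lemmas 3.1 and 3.2, some concatenated control has an endpoint map $\Theta$, defined near $0$, with $\Theta(0)=0$ and
$$\|\Theta'(0)e_1-(0,10,-10)\|_\infty<1/3 .$$
Choose $\eta>0$ so small that $\Theta(ye_1)$ is defined and
$$\|\Theta(ye_1)-y(0,10,-10)\|_\infty\le2\eta\qquad\text{for }|y|\le3\eta.$$
Append the translation by $(0,5\eta,5\eta)$. For $|y|\le3\eta$, the second and third coordinates are now within $2\eta$ of $10y+5\eta$ and $-10y+5\eta$, respectively. Thus at least one of them is at least $3\eta$. If also $|y|\ge\eta$, both have modulus at least $3\eta$, with the signs required in (iii). For arbitrary $y$, both are bounded by a constant $R$ independent of $y$ and of the trajectory, because they start at $0$ and the vector field is bounded.

Let $K=b^{-1}([-2\eta,2\eta])$ in case (M), and $K=[-2\eta,2\eta]$ in case (G). Take a nonnegative convex $C^2$ function $\chi$, with bounded first and second derivatives, which vanishes exactly on $K$. Append the control $(z_1,z_2,z_3)\mapsto\chi(z_2)+\chi(z_3)$.

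In this stage each of the last two coordinates solves a scalar equation $\dot r=-g(r)$. Here $g$ is continuous and nondecreasing, and vanishes exactly on $[-2\eta,2\eta]$. A solution starting outside this interval moves towards it and never enters its interior. While $|r|\ge5\eta/2$, its speed is bounded below by a positive constant. A sufficiently long duration, depending only on $R$, $\eta$ and $g$, therefore gives (i). Coordinates of modulus at least $3\eta$ keep their sign and end with modulus at least $2\eta$. This gives (ii) and (iii). ■

## 4 Nonexistence analysis

In this section $h$ and $\eta$ are as in Proposition 3.3, and $S$ is the length of $h$. We first define $\varphi$.

Let $h_n$ be the convolution of $h$, in the variable $\theta$, with $n\rho(n\theta)$, where $\rho$ is a smooth probability density supported in $(-1,1)$. Then $h_n(\theta,\cdot)$ is convex, and it vanishes for $\theta\notin[-1,S+1]$. For $j=0,1,2$,
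$$|\partial_\theta^jh_n(\theta,z)|\le Cn^j(1+|z|),\qquad|\partial_\theta^j\nabla h_n|\le Cn^j,\qquad|\nabla^2h_n|\le C. \tag{4.1}$$
Here and below, $C$ denotes constants independent of $n$.

Divide $(0,1)$ into the intervals $X_n=(2^{-n-1},2^{-n})$, $n\ge0$. The *children* of $x\in X_{n+1}$ are
$$x'=x+2^{-n-2},\qquad x''=x+2^{-n-1}.$$
These two translations map $X_{n+1}$ onto the two halves of $X_n$. For $u\in L^p$ and $x\in X_{n+1}$, put $U_nu(x)=(u(x),u(x'),u(x''))$.

For $n\ge1$ define
$$\delta_n=n^{-2},\qquad\tau_n=(S+4)\sum_{j\ge n}\delta_j,\qquad I_n=[\tau_{n+1},\tau_n],\qquad\theta_n(\tau)=\frac{\tau-\tau_{n+1}}{\delta_n}-2 .$$
Thus $\theta_n$ maps $I_n$ onto $[-2,S+2]$. Let $a_n=1$ in case (M), and $a_n=\delta_n$ in case (G). Set
$$\Phi_n(\tau,u)=\frac{a_n^2}{\delta_n}\int_{X_{n+1}}h_n\Big(\theta_n(\tau),\frac{U_nu(x)}{a_n}\Big)\,dx .$$
This function is convex in $u$ and smooth in $\tau$. It vanishes for $\tau$ outside a compact subset of the interior of $I_n$. Its gradient in $u$ vanishes outside $X_n\cup X_{n+1}$, and
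$$U_n\nabla\Phi_n(\tau,u)(x)=\frac{a_n}{\delta_n}\nabla h_n\Big(\theta_n(\tau),\frac{U_nu(x)}{a_n}\Big). \tag{4.2}$$

By (4.1) and Hölder's inequality, with $\gamma_n=Cn^82^{-n/p'}$,
$$\begin{gathered}|\partial_\tau^j\Phi_n(\tau,u)|\le\gamma_n(1+\|u\|_p)\qquad(j=0,1,2),\\ \|\nabla\Phi_n(\tau,u)\|_{p'}+\|\partial_\tau\nabla\Phi_n(\tau,u)\|_{p'}\le\gamma_n.\end{gathered} \tag{4.3}$$
Call $\nu$ *admissible* if $0<\nu\le1$ and $\nu<p-1$. Replacing $u$ by $v$ changes (4.2) by at most
$$Cn^2\min\{1,|U_n(u-v)(x)|\}\le Cn^2|U_n(u-v)(x)|^\nu .$$
Hence Hölder's inequality also gives
$$\|\nabla\Phi_n(\tau,u)-\nabla\Phi_n(\tau,v)\|_{p'}\le Cn^22^{-n(p-1-\nu)/p}\|u-v\|_p^\nu. \tag{4.4}$$

Choose $N\ge1$ with $\tau_N<1$ and $\sum_{n\ge N}\gamma_n\le1/8$, and put $\Phi=\sum_{n\ge N}\Phi_n$. The interval $X_0$ has not been used, and it will carry a clock. Let $\kappa=b'(0)$ in case (M), and $\kappa=b(1)$ in case (G). Define
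$$\begin{gathered}s(u)=2\int_{X_0}u\,dx,\\ \varphi_0(u)=-\frac\kappa2s(u)+\max_{|\tau|\le1}\Big\{\tau s(u)-\frac{\tau^2}2+\Phi(\tau,u)\Big\}.\end{gathered} \tag{4.5}$$

**Lemma 4.1** *For $u$ in the ball $\Omega=\{\|u\|_p<1/4\}$, the maximum in (4.5) is attained at a unique point $\tau(u)$. This point depends continuously on $u$, $\tau(0)=0$, and for $n\ge N$,*
$$s(u)\in I_n\ \Longrightarrow\ \tau(u)\in I_n\ \text{ and }\ |\tau(u)-s(u)|\le2\gamma_n. \tag{4.6}$$
*Moreover, there is a coercive $C^1$ convex function $\varphi:L^p\to\mathbb R$, whose gradient is $\nu$-Hölder on bounded sets for every admissible $\nu$, such that near $0$*
$$\nabla\varphi(u)=(2\tau(u)-\kappa)\mathbf 1_{X_0}+\nabla\Phi(\tau(u),u). \tag{4.7}$$

**Proof.** By (4.3), $\Phi$ is $C^2$ in $\tau$. On $\Omega$ we have $|\partial_\tau\Phi|\le1/4$, $|\partial_\tau^2\Phi|\le1/4$ and $|s(u)|\le1/2$. The expression in braces in (4.5) is therefore strictly concave in $\tau$. Its maximizer is interior and solves
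$$\tau-\partial_\tau\Phi(\tau,u)=s(u). \tag{4.8}$$
As a function of $\tau$, the left side has derivative at least $3/4$, and it fixes $0$ and every $\tau_n$. This proves $\tau(0)=0$ and, together with (4.3), proves (4.6). Since $\partial_\tau\Phi$ is Lipschitz in $u$, uniformly in $\tau$, equation (4.8) also shows that $\tau(\cdot)$ is Lipschitz on $\Omega$.

The function $\varphi_0$ is a maximum of convex functions with a common Lipschitz constant. So it is convex and Lipschitz on $L^p$, and $\varphi_0(0)=0$. For $u\in\Omega$, the right side of (4.7) is the gradient of the function attaining this maximum, and hence it is a subgradient of $\varphi_0$. By (4.3) and (4.4) it is $\nu$-Hölder on $\Omega$. A convex function with a norm continuous selection of subgradients on an open set is $C^1$ there. Thus $\nabla\varphi_0$ is given by (4.7) on $\Omega$.

It remains to modify $\varphi_0$ away from $0$. Let $q(u)=L\|u\|_p^p-2$, with $L$ so large that $q\ge\varphi_0+1$ for $\|u\|_p\ge1/8$. Take a smooth convex function $m$ with $m(r)=|r|/2$ for $|r|\ge1$, and set
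$$\varphi=\tfrac12(\varphi_0+q)+m(\varphi_0-q).$$
Since $|m'|\le1/2$, this is a convex, coordinatewise nondecreasing function of the pair $(\varphi_0,q)$. Therefore $\varphi$ is convex. It equals $\varphi_0$ near $0$, and it equals $q$ for $\|u\|_p\ge1/8$. As $\nabla q$ is Hölder of order $\min\{1,p-1\}$ on bounded sets, $\varphi$ has the stated properties. ■

The next proposition shows that a solution would have to perform every amplification, from the finest scale upwards.

**Proposition 4.2** *Suppose that the problem under consideration, (M) or (G), has a local solution for this $\varphi$ and $u_0=0$. Then there are measurable functions $y_n:X_n\to\mathbb R$, defined for large $n$, with the following property. For all sufficiently large $n$ and almost every $x\in X_{n+1}$, the numbers*
$$y=y_{n+1}(x),\qquad y'=y_n(x'),\qquad y''=y_n(x'')$$
*satisfy* (i)–(iii) *of Proposition 3.3.*

**Proof.** Shorten the time interval so that $u(t)\in\Omega$ and (4.7) holds along the solution. Write $s(t)=s(u(t))$ and $\tau(t)=\tau(u(t))$.

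The gradient (4.7) is constant on $X_0$. Hence $u(t)$ is constant on $X_0$, with value $s(t)$, and
$$\frac{d}{dt}b(s)=\kappa-2\tau\ \text{ in case (M)},\qquad b(s')=\kappa-2\tau\ \text{ in case (G)}.$$
The function $\tau(t)$ is continuous and $\tau(0)=0$. By the choice of $\kappa$, it follows that $s$ is $C^1$ near $0$, with $s(0)=0$ and $s'(0)=1$. Shortening the interval again, we may assume that $s'\ge1/2$. For large $n$ define $t_n$ by $s(t_n)=\tau_n$, so that $t_n\downarrow0$. By (4.6), only $\Phi_n$ contributes to $\nabla\Phi$ during $[t_{n+1},t_n]$.

Choose a jointly measurable representative of the derivative of the state $\zeta$, and integrate it in time. This gives a representative $\zeta(t,x)$ which, for almost every $x$, is absolutely continuous in $t$. By Fubini's theorem it satisfies the equation pointwise, for almost every $x$ and almost every $t$. Define
$$y_n(x)=\zeta(t_n,x)/a_n,\qquad x\in X_n .$$
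Before time $t_{n+1}$ the gradient vanishes on $X_n$. Therefore $\zeta(t_{n+1},\cdot)=0$ almost everywhere on $X_n$.

For $x\in X_{n+1}$ and $t\in[t_{n+1},t_n]$, use $\theta=\theta_n(s(t))\in[-2,S+2]$ as the time variable, and put
$$z(\theta)=a_n^{-1}\big(\zeta(t,x),\zeta(t,x'),\zeta(t,x'')\big).$$
By (4.2) and (3.1), in both cases and for almost every $x$,
$$\dot z=\lambda_n(\theta)\,F_{h_n}\big(\theta+\beta_n(\theta),z\big),\qquad z(-2)=\Big(\frac{a_{n+1}}{a_n}y_{n+1}(x),\,0,\,0\Big). \tag{4.9}$$
Here $\lambda_n=1/s'(t)$ and $\beta_n=(\tau(t)-s(t))/\delta_n$. As $n\to\infty$, we have $\lambda_n\to1$ uniformly, $|\beta_n|\le2\gamma_n/\delta_n\to0$, and $a_{n+1}/a_n\to1$. The last two coordinates of $z(S+2)$ are $y_n(x')$ and $y_n(x'')$. The right side of (4.9) is bounded independently of $n$ and $x$, so the functions $y_n$ are uniformly essentially bounded.

Suppose that the conclusion fails on a set of positive measure for infinitely many $n$. For each such $n$, pick an offending point $x$ at which (4.9) and the uniform bound hold. Passing to a subsequence, we may assume that the same item among (i)–(iii) fails each time. By the Arzelà–Ascoli theorem, we may also assume that the corresponding functions $z$ converge uniformly.

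If $\theta$ is not a switching time, then $F_{h_n}(\theta+\beta_n(\theta),\cdot)\to F_h(\theta,\cdot)$ locally uniformly. By dominated convergence, the limit function is a trajectory of $h$. It is constant outside $[0,S]$ and starts at a point $(y,0,0)$. The hypotheses of (i)–(iii) are closed conditions and their conclusions are strict inequalities. So the limit trajectory violates the same item, contradicting Proposition 3.3. ■

We now undo the normalization made at the end of Section 2.

**Theorem 4.3** *Let $1<p<\infty$, and let $b$ satisfy* **B1** *and* **B2**. *For each of the problems (M) and (G) there is a coercive $C^1$ convex function $\varphi:L^p(0,1)\to\mathbb R$ such that:*

(a) *$\nabla\varphi$ is $\nu$-Hölder on bounded sets for every $\nu\in(0,1]$ with $\nu<p-1$;*

(b) *the problem has no local solution, where $u_0\equiv r_1$ for (M) and $u_0=0$ for (G).*

*In both cases $\nabla\varphi(u_0)\ne0$.*

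**Proof.** We work in the normalized setting, with $\varphi$ as in Lemma 4.1. That lemma gives (a) and $\nabla\varphi(0)=-\kappa\mathbf 1_{X_0}\ne0$. Suppose that a local solution exists, and take $y_n$ from Proposition 4.2. All indices below are sufficiently large.

By (i), $|y_n|<3\eta$ almost everywhere. Call $x\in X_n$ *undecided* if $|y_n(x)|<\eta$, and let $\mu_n$ be the proportion of $X_n$ that is undecided. By (iii), a decided point has two decided children. By (ii), an undecided point has at most one undecided child. Since $|X_n|=2|X_{n+1}|$, we obtain $\mu_n\le\mu_{n+1}/2$. Iterating gives $\mu_n\le2^{-j}$ for every $j$, so $\mu_n=0$.

Thus $\omega_n=\operatorname{sgn}y_n$ satisfies $|\omega_n|=1$ almost everywhere. By (iii),
$$\omega_n(x')=\omega_{n+1}(x),\qquad\omega_n(x'')=-\omega_{n+1}(x)\qquad\text{for almost every }x\in X_{n+1}. \tag{4.10}$$
In particular $\int_{X_n}\omega_n=0$ for every large $n$.

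A dyadic subinterval of $X_n$ of generation $j+1$ is the image, under one of the two translations, of a dyadic subinterval of $X_{n+1}$ of generation $j$. By (4.10) and induction on $j$, the integral of $\omega_n$ over every dyadic subinterval of $X_n$ is zero. Hence $\omega_n=0$ almost everywhere, a contradiction. ■

**Corollary 4.4** *Let $b$ be a $C^1$ function satisfying* **B1**. *The following conditions are equivalent.*

(i) *Problem (M) has a local solution for every $C^1$ convex $\varphi$ on $L^p(0,1)$ and every $u_0$.*

(ii) *Problem (G) has a local solution for every $C^1$ convex $\varphi$ on $L^p(0,1)$ and every $u_0$.*

(iii) *$p=2$ and $b$ is linear.*

**Proof.** Under (iii), both problems are Hilbert space gradient flows, which exist by [4]. If $b$ is not linear, the range of $b'$ is a nondegenerate interval in $[0,\infty)$. Then **B2** holds, and Theorem 4.3 excludes (i) and (ii). Finally, a linear $b$ satisfies **B1** only when $p=2$. ■

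## 5 Proximal point methods with vanishing steps

A *run* of a method with step $c$ starts at $u^0=u_0$, and we identify it with the curve $u_c(t)=u^{\lceil t/c\rceil}$. Along a sequence of runs, $o(1)$ denotes a quantity that tends to zero as $c\to0$.

**Theorem 5.1** *Let $1<p<\infty$, $p\ne2$, $B=L^p(0,1)$, $f=\|\cdot\|_p^p/p$ and $u_0\equiv1$. There is a coercive $C^1$ convex function $\varphi$ such that, for $T=\nabla\varphi$, problem (1.2) has no local solution. Moreover, consider any sequence of runs of (2.1) with fixed $\sigma<1$, $c\to0$ and $\sum_k\alpha_k\to0$. There is no $t_*>0$ such that $u_c(t)$ converges in norm for almost every $t\in(0,t_*)$.*

The theorem covers the exact method, and it applies equally to every subsequence.

**Proof.** Take $\varphi$ from Theorem 4.3 for (M), with $b(r)=|r|^{p-2}r$ and $r_1=1$. The operator $T$ has a zero, and it is bounded and uniformly continuous on bounded sets. By (2.2), **A1** and the growth of $f$, all the points $u^k$ and $x^k$ of all the runs lie in one ball.

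The subgradient inequality for $f^*$, followed by the definition of $T^{\varepsilon_k}$, gives
$$D_f(x^k,u^{k+1})-D_f(x^k,u^k)\ge c\langle v^k,x^k-u^k\rangle\ge c\langle T(u^k),x^k-u^k\rangle-c\varepsilon_k .$$
Combining this with (2.1), we obtain
$$(1-\sigma)D_f(x^k,u^k)\le Cc\|x^k-u^k\|+\alpha_k. \tag{5.1}$$
By **A4**, $\sup_k\|x^k-u^k\|=o(1)$. Fix $t_*>0$ and sum over the indices with $kc\le t_*$. Then (5.1) gives $\sum D_f(x^k,u^k)=o(1)$, and (2.1) gives $\sum c\varepsilon_k=o(1)$.

Let $\varpi$ be a modulus of continuity of $T$ on a sufficiently large ball. Testing the definition of $T^{\varepsilon_k}(x^k)$ at points at distance $r\in(0,1]$ from $x^k$ yields
$$\|v^k-T(x^k)\|\le\varepsilon_k/r+\varpi(r).$$
Letting first $c\to0$ and then $r\to0$, we get $\sum c\|v^k-T(u^k)\|=o(1)$. Hence, uniformly on $[0,t_*]$,
$$\nabla f(u_c(t))=\nabla f(u_0)-\int_0^tT(u_c(r))\,dr+o(1).$$
If $u_c(t)\to u(t)$ in norm for almost every $t$, then dominated convergence shows that $u$ satisfies the limiting integral equation almost everywhere. After a change on a null set, $u$ is a local solution of (M). This contradicts Theorem 4.3. ■

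**Theorem 5.2** *Let $1<p<\infty$, $p\ne2$. There is a coercive $C^1$ convex function $\varphi$ on $L^p(0,1)$ for which (1.3) has no local solution with $u_0=0$. Moreover, consider the runs of*
$$u^{k+1}=\operatorname*{argmin}_u\Big\{\varphi(u)+\frac1{2c}\|u-u^k\|_p^2\Big\},\qquad u^0=0 .$$
*There are no sequence $c\to0$ and $t_*>0$ such that $u_c(t)$ converges in norm for almost every $t\in(0,t_*)$.*

**Proof.** Take $\varphi$ from Theorem 4.3 for (G), with $b(r)=|r|^{p-2}r$. For $v\neq 0$ we have $J^{-1}(v)=\|v\|_{p'}^{2-p'}b^{-1}(v)$. Since $\nabla\varphi(0)\ne0$, a local solution of (1.3) would satisfy
$$u'=\lambda(t)\,b^{-1}(-\nabla\varphi(u))$$
near $t=0$, with $\lambda$ positive and continuous. The change of time $t\mapsto\int_0^t\lambda$ would turn it into a local solution of (G). So (1.3) has none.

The iterates satisfy $\varphi(u^k)\le\varphi(0)$, so they are bounded uniformly in $c$. They also satisfy $u^{k+1}=u^k-cJ^{-1}\nabla\varphi(u^{k+1})$. Hence
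$$u_c(t)=-\int_0^tJ^{-1}\nabla\varphi(u_c(r))\,dr+O(c).$$
As in the previous proof, an almost everywhere limit in norm would give a local solution of (1.3). ■

For comparison, we record what happens under the weak continuity hypothesis of [12, Theorem 4.5]. The proof is the standard energy argument of [15, 13], with weak continuity in place of compactness.

**Proposition 5.3** *Let $B$ be reflexive, let $f$ satisfy* **A1**–**A4**, *and let $\nabla f$ be sequentially weak-to-weak continuous. Let $T:B\to B^*$ be monotone, continuous and bounded on bounded sets, and suppose that it has a zero. For any $u_0$ and $t_*>0$, every sequence of runs of (1.1) with $c\to0$ has a subsequence converging in norm, at every $t\in[0,t_*]$, to a solution of (1.2).*

**Proof.** By (2.2) and **A1**, the runs are uniformly bounded. Put $v_c=T(u_c)$ and $\xi_c=\nabla f(u_c)$. Along a subsequence, $v_c$ converges weakly to some $v$ in $L^2(0,t_*;B^*)$. Then, for every $t$,
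$$\xi_c(t)\rightharpoonup\xi(t):=\nabla f(u_0)-\int_0^tv .$$
Weak continuity and injectivity of $\nabla f$ give $u_c(t)\rightharpoonup u(t):=(\nabla f)^{-1}\xi(t)$. The function $u$ is bounded, and it is continuous by **A4**, because $D_f(u(t),u(r))\le\langle\xi(t)-\xi(r),u(t)-u(r)\rangle$.

Since $u(t)\in\partial f^*(\xi(t))$, the chain rule gives the first relation below. The second follows by summing the subgradient inequalities for $f^*$ along the iterates:
$$f^*(\xi(t))-f^*(\xi(0))=-\int_0^t\langle v,u\rangle,\qquad f^*(\xi_c(t))-f^*(\xi(0))\le-\int_0^t\langle v_c,u_c\rangle+o(1).$$
By monotonicity, $\langle v_c,u_c\rangle\ge\langle v_c,u\rangle+\langle T(u),u_c-u\rangle$. Therefore $\liminf\int_0^t\langle v_c,u_c\rangle\ge\int_0^t\langle v,u\rangle$, and so
$$0\le D_f(u(t),u_c(t))=f^*(\xi_c(t))-f^*(\xi(t))+o(1)\le o(1).$$
By **A4**, $u_c(t)\to u(t)$ in norm. Continuity of $T$ now gives $v=T(u)$. ■

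**Remark 5.4** Proposition 5.3 applies to $f=\|\cdot\|_p^p/p$ on $\ell_p$, for every $1<p<\infty$. By Theorem 5.1, its weak continuity hypothesis cannot be dropped. Our results concern the limit $c\to0$ over a bounded time interval. They do not affect the convergence theorems of [6, 12], in which the steps are bounded away from zero and $k\to\infty$.
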